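# Exact Minimax Variance Inflation for Doubly Robust Estimation with Data Combination, and a Threshold at Propensity Score One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a primary and an auxiliary sample are combined under ignorability, standard doubly robust estimators attain the nonparametric efficiency bound if a propensity score model and an outcome regression model are both correct. We ask by what factor the bound must be exceeded when only one model is correct, and we find the exact answer. For a mean in the primary population, the minimax factor under the propensity score model is $\max(1,R)$, where $R$ bounds the odds of belonging to the primary sample. Under the outcome regression model it is $(1+\kappa)^2/(4\kappa)$, where $\kappa$ measures the error in a working variance function. We also find the exact factor for the treatment effect on the treated. A single estimator, obtained by adding a ridge regression to augmented inverse probability weighting, achieves these factors for general moment restrictions, with no smoothness assumption on the misspecified function. In particular, misspecifying one model need not cost any efficiency for a mean if the propensity score is at most one half and the variance function is known up to scale. The threshold one half is sharp. Under the same favorable conditions, several existing doubly robust estimators can exceed the bound by arbitrarily large factors.

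**Key words and phrases.** Data combination; Double robustness; Kantorovich inequality; Minimax efficiency; Model misspecification; Moment restriction models; Treatment effect on the treated.

## 1 Introduction

Many studies concern a population for which a relevant variable was never recorded, and recover the missing information from a second sample. We adopt the framework of Shu and Tan (2018). A primary sample records $(Y,U)$ and an auxiliary sample records $(X,U)$. The two populations share the distribution of $X$ given $U$, but not that of $U$. The parameter solves moment restrictions under the primary population, which take one of two forms:

- (I) They involve only $(X,U)$ (Chen et al., 2008).
- (II) They are the difference between a function of $(Y,U)$ and a function of $(X,U)$ (Graham et al., 2016). Examples are the average treatment effect on the treated (ATT) and two-sample instrumental variable estimation.

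Shu and Tan (2018) combine a propensity score (PS) model with an outcome regression (OR) model. Their doubly robust estimators are consistent if either model is correct, and attain the nonparametric efficiency bound $V_{\rm NP}$ if both are. They emphasize a peculiarity of this problem: a correct PS model lowers the efficiency bound below $V_{\rm NP}$ (Hahn, 1998). A correct OR model does so too. Thus $V_{\rm NP}$ is not a lower bound under either model, and a doubly robust estimator might conceivably never exceed it. This suggests the following question.

*If one of the two working models may be arbitrarily wrong, what is the smallest multiple of $V_{\rm NP}$ that an estimator can guarantee, and can that multiple be one?*

Earlier work on efficiency under misspecification mostly compares estimators within a class. Intrinsically efficient estimators minimize the variance over a class of augmentations when the PS model is correct (Cao et al., 2009; Tan, 2010; Shu and Tan, 2018). Lyu and Liu (2023) improve on the standard doubly robust estimator when the OR model is correct. Zhao and Percival (2017) compute the variance of entropy balancing under a correct PS model, and Guo et al. (2020) observe that a wrong PS model can lower the variance. On the negative side, Robins and Ritov (1997) show that the efficiency bound for a mean with missing data cannot be attained uniformly without smoothness. Wang et al. (2017) and Mou et al. (2022) give related minimax bounds with a known propensity score, up to constant factors. To our knowledge, the question above has not been studied.

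We make three contributions.

First, we construct a doubly robust estimator with explicit guarantees in both settings. The bound $V_{\rm NP}$ is a sum of two terms, one from each sample. A wrong OR model inflates only the primary term, by at most a constant $\Lambda(R,\rho)$ that equals $\max(1,R)$ in setting (I). A wrong PS model inflates only the auxiliary term, by at most the Kantorovich constant $K(\kappa)$. Neither constant depends on how wrong the model is.

Second, we show that both constants are exactly minimax among all estimators, for the mean and for the ATT. Each lower bound applies even to an estimator that is told which model is correct, so double robustness adds nothing to the minimax risk under either model. For a mean with a correct PS model, the loss identified by Robins and Ritov disappears exactly when the propensity score is at most $1/2$.

Third, we show that existing methods lack these guarantees. The augmented inverse probability weighted (AIPW), calibrated regression and entropy balancing estimators have unbounded variance ratios in a class of problems where the optimal ratio is one.

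## 2 Moment restriction models with data combination

Let $T=1$ indicate the primary sample, and let $q=P(T=1)$. We observe $n$ independent copies of $O=\{T,U,TY,(1-T)X\}$, and write $\tilde E$ for the sample average. We assume that $X$ and $T$ are independent given $U$, and that $\pi(U)=P(T=1\mid U)<1$. The odds $r=\pi/(1-\pi)$ satisfy

$$E\{(1-T)\,r(U)\,\phi(X,U)\}=E\{T\phi(X,U)\} \tag{1}$$

for integrable $\phi$. The parameter $\theta_0\in\mathbb R^k$ solves the $k$ equations

$$E\{\Phi_1(Y,U;\theta)-\Phi_0(X,U;\theta)\mid T=1\}=0 .$$

Setting (I) is the case $\Phi_1\equiv0$.

Let $\psi_\theta(U)=E\{\Phi_0(X,U;\theta)\mid U\}$, and suppress $\theta$ when it equals $\theta_0$. Write $\Sigma(U)=\operatorname{var}(\Phi_0\mid U)$ and $G=E\{T\,\partial(\Phi_1-\Phi_0)/\partial\theta^{\rm T}\}$. The nonparametric bound (Hahn, 1998; Chen et al., 2008; Graham et al., 2016) is $V_{\rm NP}=V_0+V_1$, where

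$$V_0=G^{-1}E\{(1-T)r^2\Sigma\}G^{-\rm T},\qquad V_1=G^{-1}E\{T(\Phi_1-\psi)(\Phi_1-\psi)^{\rm T}\}G^{-\rm T}.$$

### 2.1 Working models and existing estimators

Write $\eta=(\gamma,\alpha,\theta)$. The PS model is logistic, with odds $r_\eta(U)=\exp\{\gamma^{\rm T}f(U)\}$, where $f$ includes 1. The OR model is $\psi_\eta(U)=\psi_\theta(U;\alpha)$ and may be nonlinear. Given fitted values $(\hat\gamma,\hat\alpha)$, the AIPW estimator $\hat\theta_{\rm NP}$ solves $\tilde E(m_\eta)=0$ in $\theta$, where

$$m_\eta=T(\Phi_1-\psi_\eta)-(1-T)r_\eta(\Phi_0-\psi_\eta).$$

Let $\tilde\theta_{\rm reg}$ and $\tilde\theta_{\rm lik}$ be the calibrated regression and likelihood estimators of Shu and Tan (2018, Section 2.3), with redundant regressors removed. Entropy balancing (Hainmueller, 2012) weights the auxiliary units by $\exp(\gamma^{\rm T}f)$, with $\gamma$ chosen to balance $f$ between the samples.

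**Proposition 1.** *Let $\theta_0=E(X\mid T=1)$ and $f=(1,U)^{\rm T}$ for a scalar $U$. Let the OR model state that $E(X\mid U)$ is constant, and fit it by the auxiliary sample mean.*

*(i) For every $A>0$, there is a distribution with $\pi\le1/2$ and $X$ independent of $(T,U)$ under which $\hat\theta_{\rm NP}$, $\tilde\theta_{\rm reg}$ and entropy balancing all have asymptotic variance greater than $AV_{\rm NP}$.*

*(ii) There is a distribution with $\pi\le1/2$ and a correct PS model under which $\tilde\theta_{\rm reg}$ and $\tilde\theta_{\rm lik}$ have asymptotic variance greater than $V_{\rm NP}$.*

All proofs are in the Supplementary Material. In both examples, the estimator defined next has asymptotic variance at most $V_{\rm NP}$.

### 2.2 Ridge-calibrated estimator

Let $v_\eta(U)>0$ be a scalar working variance function, whose parameters are included in $\eta$. Its scale is chosen so that $r_\eta v_\eta\le1$. For example, if $|f|\le L$, a constant working variance can be taken as $v_\eta=\exp\{-L(1+|\gamma|^2)^{1/2}\}$.

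Let $b_\eta(U)$ be a vector of fixed dimension that lists the entries of $f$, $\psi_\eta$ and $\partial\psi_\eta/\partial\alpha$, and any other functions the analyst wishes to include. Linear dependence among the entries is allowed. Define

$$t_\eta=1-r_\eta v_\eta,\qquad h_\eta=\big(b_\eta^{\rm T},\ t_\eta b_\eta^{\rm T},\ \ldots,\ t_\eta^J b_\eta^{\rm T}\big)^{\rm T}.$$

Let $\hat\eta=(\hat\gamma,\hat\alpha,\hat\theta)$ be a preliminary estimator, for example with $\hat\theta=\hat\theta_{\rm NP}$. A hat on a function denotes evaluation at $\hat\eta$. Put

$$\hat S=\tilde E\{(1-T)\hat v^{-1}\hat h\hat h^{\rm T}\},\quad \hat B=\tilde E\{(1-T)\hat v^{-1}\hat h(\hat\Phi_0-\hat\psi)^{\rm T}\},\quad \hat d=\tilde E[\{T-(1-T)\hat r\}\hat h].$$

For a penalty $\epsilon>0$, define an updated regression $\hat g$ and updated weights $\hat w$ by

$$\hat\beta=(\hat S+\epsilon I)^{-1}\hat B,\quad \hat g=\hat\psi+\hat\beta^{\rm T}\hat h,\qquad \hat\lambda=(\hat S+\epsilon I)^{-1}\hat d,\quad \hat w=\hat r+\hat\lambda^{\rm T}\hat h/\hat v. \tag{2}$$

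With $\hat G=\tilde E(\partial m_{\hat\eta}/\partial\theta^{\rm T})$, the estimator is

$$\tilde\theta_{\rm rid}=\hat\theta-\hat G^{-1}\big\{\tilde E(m_{\hat\eta})-\hat B^{\rm T}(\hat S+\epsilon I)^{-1}\hat d\big\}. \tag{3}$$

The expression in braces is the AIPW function with $\hat\psi$ replaced by $\hat g$. It is also the AIPW function with $\hat r$ replaced by $\hat w$. Throughout we take

$$\epsilon\to0,\qquad n\epsilon^3\to\infty,\qquad J\ge(\log n)^2 .$$

Our results hold uniformly over any class of distributions that satisfies the following conditions with a common constant $C$.

- **(C1)** For some $\eta^*=(\gamma^*,\alpha^*,\theta_0)$, we have $\hat\eta-\eta^*=O_p(n^{-1/2})$ uniformly. Either the PS model is correct, meaning $r=r_{\eta^*}$, or the OR model is correct, meaning $\psi_\theta(U)=\psi_\theta(U;\alpha^*)$ for $|\theta-\theta_0|\le1/C$.
- **(C2)** For $|\eta-\eta^*|\le1/C$, the functions $r_\eta,v_\eta,\psi_\eta,b_\eta$ and their first two derivatives in $\eta$ are bounded by $C$, and $1/C\le r_\eta v_\eta\le1$. Also $r\le C$.
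- **(C3)** For $|\theta-\theta_0|\le1/C$, the functions $T\Phi_1$ and $(1-T)\Phi_0$ and their first two derivatives in $\theta$ are bounded by a variable $F$ with $E(F^4\mid T,U)\le C$. Also $|G^{-1}|\le C$.

No smoothness in $U$ is assumed. Let $S,B,d,\beta,\lambda,g,w$ be the population versions of the quantities above, evaluated at $\eta^*$, and define

$$\varphi=T(\Phi_1-g)-(1-T)w(\Phi_0-g),\qquad V=G^{-1}E(\varphi\varphi^{\rm T})G^{-\rm T}.$$

These depend on $n$ through $(\epsilon,J)$. Let $\hat\varphi$ and $\hat V$ be their plug-in estimates.

### 2.3 Efficiency guarantees

Fix a linear combination $a^{\rm T}\theta_0$ of interest. Put $c=G^{-\rm T}a$ and $\sigma^2(U)=c^{\rm T}\Sigma(U)c$. The guarantees involve three numbers, $R>0$, $\rho\in[0,1)$ and $\kappa\ge1$, none of which is used by the estimator.

- **(B1)** The odds satisfy $r(U)\le R$.
- **(B2)** For some $\delta$ with $|\delta|\le C$, the residual $\varepsilon=c^{\rm T}\Phi_1-\delta^{\rm T}b_{\eta^*}$ satisfies
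$$E\big[\{E(\varepsilon\mid U,T=1)\}^2\mid T=1\big]\le\rho^2E(\varepsilon^2\mid T=1).$$
- **(B3)** For some $\sigma_0^2\ge0$, we have $\sigma_0^2v_{\eta^*}(U)\le\sigma^2(U)\le\kappa\sigma_0^2v_{\eta^*}(U)$.

Thus $\rho^2$ bounds the share of residual variation in the primary sample that is still explained by $U$. We may take $\rho=0$ in setting (I), and also whenever $E(\Phi_1\mid U,T=1)$ is linear in $b_{\eta^*}$ with bounded coefficients. Define

$$\Lambda(R,\rho)=\max_{(x,y)\ne0}\frac{y^2+Rx^2}{y^2-2\rho xy+x^2}=\frac{1+R+\sqrt{(1-R)^2+4R\rho^2}}{2(1-\rho^2)},\qquad K(\kappa)=\frac{(1+\kappa)^2}{4\kappa}. \tag{4}$$

The second form of $\Lambda$ is the larger root of $(\Lambda-1)(\Lambda-R)=\rho^2\Lambda^2$. In particular, $\Lambda(R,0)=\max(1,R)$ and $\Lambda(1,\rho)=1/(1-\rho)$.

**Proposition 2.** *Under (C1)–(C3), the following statements hold uniformly.*

*(i) We have $E(\varphi)=0$ and*
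$$\tilde\theta_{\rm rid}-\theta_0=-G^{-1}\tilde E(\varphi)+o_p(n^{-1/2}),\qquad \hat V=V+o_p(1).$$
*If $a^{\rm T}Va\ge1/C$, then $n^{1/2}a^{\rm T}(\tilde\theta_{\rm rid}-\theta_0)/(a^{\rm T}\hat Va)^{1/2}$ is asymptotically standard normal. If both models are correct, then $V=V_{\rm NP}$.*

*(ii) If the PS model is correct and (B1)–(B2) hold, then*
$$a^{\rm T}Va\le a^{\rm T}\{V_0+\Lambda(R,\rho)V_1\}a+O(\epsilon^{1/2}).$$

*(iii) If the OR model is correct and (B3) holds, then*
$$a^{\rm T}Va\le a^{\rm T}\{K(\kappa)V_0+V_1\}a+O(\epsilon).$$

**Corollary 1.** *Suppose that (C1)–(C3) hold, $\pi\le1/2$, and (B2) holds with $\rho=0$. Suppose also that $\sigma^2(U)$ is proportional to $v_{\eta^*}(U)$ if the PS model is misspecified. Then $a^{\rm T}Va\le a^{\rm T}V_{\rm NP}a+o(1)$, whichever model is correct.*

For the mean of a binary $X$, take $v_\eta$ proportional to the Bernoulli variance implied by the OR model. The variance condition then follows from correctness of the OR model, and $\pi\le1/2$ is the only substantive requirement left.

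We comment on three aspects of Proposition 2.

**Why the construction works.** Part (iii) requires that the weights $w$ balance the function $vw$ between the samples. Part (ii) requires that the residual $\psi-g$ be orthogonal to $g$ in the primary population. Achieving both by exact projection would call for a space of regressors closed under multiplication by $rv$, and such a space is generally infinite-dimensional. In the coordinates of $h$, multiplication by $rv=1-t$ is the identity minus a shift, whose quadratic form is nonnegative. The error that the ridge penalty leaves in the orthogonality therefore has a favorable sign. This is why no approximation property of $h$ is needed.

**Misspecification can reduce the variance.** With $\rho=0$ in part (ii) and $\kappa=1$ in part (iii), the proof gives, respectively,

$$a^{\rm T}(V-V_{\rm NP})a\le-E\big[T(1-r)\{c^{\rm T}(\psi-g)\}^2\big]+o(1),\qquad a^{\rm T}(V-V_{\rm NP})a\le-E\{(1-T)\sigma^2(w-r)^2\}+o(1). \tag{5}$$

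When $\pi<1/2$, any misspecification left after the update thus brings the variance below the nonparametric bound.

**Related constructions.** Adding functions of the propensity score to an outcome regression goes back to Scharfstein et al. (1999), Little and An (2004) and Bang and Robins (2005). The two readings of (3) reflect the known duality between ridge regression and balancing weights (Hirshberg and Wager, 2021; Bruns-Smith et al., 2023). The constant $K(\kappa)$ is the classical bound on the inefficiency of least squares with wrong weights (Tukey, 1948; Bloomfield and Watson, 1975).

When the OR model is linear in $f$, our argument for part (ii) also applies to entropy balancing, whose variance is given by Zhao and Percival (2017, Theorem 2). By Proposition 1, that estimator fails part (iii). The new element in (3) is the choice of regressors and penalty that delivers both parts at once.

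## 3 Minimax optimality

Consider the ATT $\theta_0=E(Y-X\mid T=1)$, with $\Phi_1=Y-\theta$ and $\Phi_0=X$. When $Y\equiv0$, this is the mean of setting (I) up to sign. For an estimator sequence $\check\theta$ and a class $\mathcal P$, define the worst-case variance inflation

$$\mathcal R(\check\theta,\mathcal P)=\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}E_P\min\left\{A,\ \frac{n\{\check\theta-\theta_0(P)\}^2}{V_{\rm NP}(P)}\right\}.$$

Fix an atomless distribution $Q$ and a bounded $f$ with $\int ff^{\rm T}dQ$ nonsingular. Fit the PS model by maximum likelihood and a linear OR model in $f$ by least squares. Use $\hat\theta=\hat\theta_{\rm NP}$ and the constant working variance of Section 2.2.

Fix $R,\rho,\kappa$ and a number $0<c_0<\min\{1-\rho,\ R/\kappa,\ 1/(1+\kappa)\}$. Consider all distributions such that

$$U\mid T=0\sim Q,\qquad |X|\le1,\quad|Y|\le1,\qquad c_0\le r\le R,\qquad V_{\rm NP}\ge c_0 .$$

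Among these, we define two classes.

- $\mathcal P_{\rm PS}$ contains those with a correct PS model for which the inequality in (B2) holds, with $\varepsilon$ the least squares residual of $Y$ on $f$ in the primary population.
- $\mathcal P_{\rm OR}$ contains those with a correct OR model for which (B3) holds.

**Proposition 3.** *(i) With infima taken over all estimator sequences,*
$$\inf_{\check\theta}\mathcal R(\check\theta,\mathcal P_{\rm PS})=\Lambda(R,\rho),\qquad \inf_{\check\theta}\mathcal R(\check\theta,\mathcal P_{\rm OR})=K(\kappa).$$
*The estimator $\tilde\theta_{\rm rid}$ attains both infima. Hence it is also minimax over the union, with value $\max\{\Lambda(R,\rho),K(\kappa)\}$. If the classes are restricted to $Y\equiv0$, the same statements hold with $\Lambda(R,\rho)$ replaced by $\max(1,R)$.*

*(ii) Let the distribution of $(T,U)$ be arbitrary and known, with $U$ atomless and $P\{r(U)>R'\}>0$ for some $R'>0$. Let $\mathcal P$ contain all distributions with this marginal, $Y\equiv0$, $|X|\le1$ and $V_{\rm NP}\ge c_0$. If $c_0$ is small enough, then every estimator has $\mathcal R(\check\theta,\mathcal P)>R'$.*

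**The threshold one half.** Taking $R'=1$ in part (ii) shows that Corollary 1 fails for every estimator once $\pi>1/2$ with positive probability. The reason is simple. The bound $V_{\rm NP}$ averages the variation of $\psi(U)$ over the primary sample. Variation that cannot be learned must instead be averaged over the auxiliary sample, which multiplies its contribution by $r(U)$. This is a loss only where the auxiliary sample is locally the smaller of the two.

The housing study in Shu and Tan (2018) has about 13 primary units per auxiliary unit. A design with those proportions has $R$ of about 13 or more, far beyond the threshold.

**Comparison with missing data.** For the overall mean $E(X)$, the construction in part (ii) gives a ratio greater than $1+R'$. A ratio of one is therefore impossible in the ordinary missing-data problem. The threshold arises because the target is the primary population alone.

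**Uniformity.** The lower bounds are uniform statements over classes without smoothness, and their proof uses the random partition idea of Robins and Ritov (1997). They do not conflict with the efficiency of nonparametric estimators over sufficiently smooth classes.

## 4 Two-sample instrumental variable estimation

Let $U=(Z,Z^{c\,\rm T})^{\rm T}$ collect a bounded instrument and bounded exogenous variables. Take $\Phi_1=UY$ and $\Phi_0=U(\theta_1X+\theta_2^{\rm T}Z^c)$, and include the entries of $UU^{\rm T}$ in $b_\eta$. Proposition 2(ii) then applies, with $\rho$ measuring the nonlinearity of the reduced form $E(Y\mid U,T=1)$.

Here $\sigma^2(U)=\theta_1^2(c^{\rm T}U)^2\operatorname{var}(X\mid U)$ can vanish, so (B3) may fail. However, the proof of Proposition 2(iii) shows that a correct OR model and the one-sided condition $\sigma^2\le\sigma_0^2v_{\eta^*}$ give

$$a^{\rm T}Va\le a^{\rm T}V_{\rm NP}a+E\{(1-T)r^2(\sigma_0^2v_{\eta^*}-\sigma^2)\}+\sigma_0^2\epsilon. \tag{6}$$

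Take $\hat v$ proportional to $(\hat c^{\rm T}U)^2+v_0$, where $\hat c=\hat G^{-\rm T}a$ is treated as part of $\hat\alpha$ and $v_0>0$ is fixed. If the first stage is correctly specified and homoscedastic, the excess over the nonparametric bound in (6) is $O(v_0)+o(1)$, however wrong the PS model is.

## 5 Conclusion

The unavoidable worst-case cost of one misspecified working model is given by the two constants in (4), and one closed-form estimator attains both. The cost is zero for a mean when the auxiliary sample is everywhere locally at least as large as the primary sample and the variance function is known up to scale.

The results are first-order and concern the worst case. We do not claim that $\tilde\theta_{\rm rid}$ improves on the calibrated estimators at every distribution. The upper bounds cover general moment restrictions, whereas sharpness is proved for the mean and the ATT. The weights $\hat w$ can be negative, and we have not studied the choice of $\epsilon$ in finite samples.

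## References

Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. *Biometrics*, 61, 962–973.

Bloomfield, P. and Watson, G. S. (1975). The inefficiency of least squares. *Biometrika*, 62, 121–128.

Bruns-Smith, D., Dukes, O., Feller, A. and Ogburn, E. L. (2023). Augmented balancing weights as linear regression. arXiv:2304.14545.

Cao, W., Tsiatis, A. A. and Davidian, M. (2009). Improving efficiency and robustness of the doubly robust estimator for a population mean with incomplete data. *Biometrika*, 96, 723–734.

Chen, X., Hong, H. and Tarozzi, A. (2008). Semiparametric efficiency in GMM models with auxiliary data. *Annals of Statistics*, 36, 808–843.

Graham, B. S., Pinto, C. and Egel, D. (2016). Efficient estimation of data combination models by the method of auxiliary-to-study tilting (AST). *Journal of Business and Economic Statistics*, 34, 288–301.

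Guo, K., Ye, C., Fan, J. and Zhu, L. (2020). Doubly robust estimation of average treatment effect revisited. arXiv:2005.14508.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66, 315–331.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis*, 20, 25–46.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*, 49, 3206–3227.

Little, R. and An, H. (2004). Robust likelihood-based analysis of multivariate data with missing values. *Statistica Sinica*, 14, 949–968.

Lyu, L. and Liu, M. (2023). Improve efficiency of doubly robust estimator when propensity score is misspecified. arXiv:2301.02162.

Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: Non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

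Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 285–319.

Scharfstein, D. O., Rotnitzky, A. and Robins, J. M. (1999). Adjusting for nonignorable drop-out using semiparametric nonresponse models (with discussion). *Journal of the American Statistical Association*, 94, 1096–1146.

Shu, H. and Tan, Z. (2018). Improved methods for moment restriction models with marginally incompatible data combination and an application to two-sample instrumental variable estimation. arXiv:1808.03786.

Tan, Z. (2010). Bounded, efficient and doubly robust estimation with inverse weighting. *Biometrika*, 97, 661–682.

Tukey, J. W. (1948). Approximate weights. *Annals of Mathematical Statistics*, 19, 91–92.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, Y.-X., Agarwal, A. and Dudík, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. *Proceedings of the 34th International Conference on Machine Learning*.

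Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. *Journal of Causal Inference*, 5.

---

# Supplementary Material

## I Technical details

### I.1 Preparation

Norms are Euclidean or Frobenius, and order symbols are uniform over the class of distributions. We write $v,t,b,h$ for the values at $\eta^*$, and $r^*=r_{\eta^*}$, $\psi^*=\psi_{\eta^*}$.

By (C2), $v_\eta\ge C^{-2}$ and $0\le t_\eta\le1-1/C$. The series $\sum_j j^4(1-1/C)^{2j}$ converges, so $h_\eta$ and its first two derivatives are bounded uniformly in $J$. By (C3), $\psi$ and $\Sigma$ are bounded.

**Lemma S1.** *Let $\chi_\eta(O)$ take values in a Euclidean space of any dimension. Suppose that it and its first two derivatives are $O(1+F)$ for $|\eta-\eta^*|\le1/C$. Then*
$$\tilde E(\chi_{\hat\eta})=\tilde E(\chi_{\eta^*})+E(\partial\chi_{\eta^*}/\partial\eta^{\rm T})(\hat\eta-\eta^*)+O_p(n^{-1})=E(\chi_{\eta^*})+O_p(n^{-1/2}).$$

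*Proof.* Apply Taylor's theorem and (C1). Then apply the dimension-free inequality $E|\tilde E\chi-E\chi|^2\le E|\chi|^2/n$ to $\chi_{\eta^*}$ and to its derivative. $\Box$

Put $e=\psi-g$. By (1), $d=E\{(1-T)(r-r^*)h\}$. Hence $\beta$ and $\lambda$ minimize, respectively,

$$E\{(1-T)v^{-1}|\psi-\psi^*-\beta^{\rm T}h|^2\}+\epsilon|\beta|^2,\qquad E\{(1-T)v(r-r^*-\lambda^{\rm T}h/v)^2\}+\epsilon|\lambda|^2 .$$

The normal equations are

$$E\{(1-T)v^{-1}he^{\rm T}\}=\epsilon\beta,\qquad E\{(1-T)(r-w)h\}=\epsilon\lambda. \tag{S1}$$

Comparing each minimum with the value at zero gives

$$E\{(1-T)(|e|^2+w^2)\}=O(1),\qquad|\beta|+|\lambda|=O(\epsilon^{-1/2}). \tag{S2}$$

If the PS model is correct, then $d=0$, $\lambda=0$ and $w=r$. If the OR model is correct, then $B=0$, $\beta=0$ and $g=\psi$. In either case, (1), (C3) and (S2) give

$$E(\varphi)=0,\qquad E|\varphi|^2=O(1),\qquad E|\varphi|^4=O(\epsilon^{-2}). \tag{S3}$$

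By Lemma S1, the errors of $\hat S$, $\hat B$ and $\hat d$ are $O_p(n^{-1/2})$. We have $\hat\beta-\beta=(\hat S+\epsilon I)^{-1}\{\hat B-B-(\hat S-S)\beta\}$, with a similar identity for $\lambda$. Therefore

$$|\hat\beta-\beta|+|\hat\lambda-\lambda|=O_p(n^{-1/2}\epsilon^{-3/2})=o_p(1). \tag{S4}$$

Finally, partition $\beta$ into blocks $\beta_0,\ldots,\beta_J$ according to the blocks of $h$. If the PS model is correct, then $r=(1-t)/v$, and (1) and (S1) give

$$E(Tt^jbe^{\rm T})=\epsilon(\beta_j-\beta_{j+1})\quad(j<J),\qquad E(Tt^Jbe^{\rm T})=\epsilon\beta_J-E\{(1-T)v^{-1}t^{J+1}be^{\rm T}\}. \tag{S5}$$

In particular, $E(Tbe^{\rm T})=O(\epsilon^{1/2})$.

### I.2 Proof of Proposition 1

For the calibrated estimators, the fitted OR function is constant in $U$, so the augmented PS model reduces to the original one. With $\hat H=(\hat r,1,U)^{\rm T}$, the vectors in Shu and Tan (2018, Section 2.3.1) become $\tilde\xi=(\hat\pi-T)\hat H$ and $\tilde\zeta=(1-T)\hat H$. Their estimating equation then gives $\tilde\theta_{\rm reg}=\tilde E\{(1-T)\hat w_{\rm reg}X\}/\tilde E(T)$, where

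$$\hat w_{\rm reg}=\hat r\{1-\hat\pi\hat H^{\rm T}\hat W^{-1}\tilde E(\tilde\xi)\},\qquad\hat W=\tilde E\{(1-T)\hat\pi\hat H\hat H^{\rm T}\}.$$

**Part (i).** For a large integer $L$, put $p=3^{-L}$ and $r_L=2^{L-1}$. As $L\to\infty$, we have $pr_L^2\to\infty$ and $pr_LL^2\to0$.

Let $U$ take the values $0,1,L,L+1$ with probabilities $1/2-p,\ 1/2-p,\ p,\ p$. Let $\pi=1/3,\ 1/2,\ 1/2,\ 1/2$ at these points, and let $X$ be an independent symmetric sign. Since $r\le1$, we have $V_{\rm NP}=E\{(1-T)r^2\}/q^2\le1/q\le3$.

Each of the three estimators is a weighted average of the auxiliary $X_i$, with weights depending only on the $(T_i,U_i)$. If the weights converge to $w(U)$ as $n\to\infty$, the asymptotic variance is

$$E\{(1-T)w^2\}/q^2\ge p\,w(L)^2/2 .$$

It therefore suffices to show that $w(L)/r_L$ has a nonzero limit as $L\to\infty$.

Let $\gamma^0=(-\log2,\log2)^{\rm T}$, which fits the odds exactly at $U=0,1$. The population logistic and entropy balancing objectives are concave. The atoms $0,1$ make them uniformly strongly concave near $\gamma^0$. Their gradients at $\gamma^0$ are $O(pL)$ and $O(pr_LL)$, respectively, so their maximizers lie within these distances of $\gamma^0$. Both fitted odds are therefore asymptotic to $r_L$ at $L$ and to $2r_L$ at $L+1$. This settles entropy balancing.

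For AIPW, $w=r^*+[q-E\{(1-T)r^*\}]/(1-q)=r^*+o(1)$, so $w(L)/r_L\to1$.

For $\tilde\theta_{\rm reg}$, let $\pi^*$, $H$ and $W$ denote the limits of $\hat\pi$, $\hat H$ and $\hat W$. By the logistic score equations, $\tilde E(\tilde\xi)$ converges to $(x,0,0)^{\rm T}$, where

$$x=E\{(\pi^*-\pi)r^*\}\sim3pr_L/2 .$$

Moreover, $W_{11}\sim5pr_L^2/2$, the other entries of $W$ are bounded, and its lower $2\times2$ block has a positive definite limit. Thus $z=W^{-1}(x,0,0)^{\rm T}$ has $z_1\sim3/(5r_L)$ and $z_2,z_3=O(1/r_L)$. It follows that $\pi^*H^{\rm T}z\to3/5$ at $U=L$, and hence $w(L)/r_L\to2/5$.

**Part (ii).** Let $U$ be uniform on $\{0,1,2,3\}$, with $r=2^{U-3}$ and $X=U$. Put $\psi=U-\theta_0$ and $\tau=(1-T)r\psi$. By Shu and Tan (2018, proof of Proposition 2, and Proposition 3), both calibrated estimators have influence function

$$q^{-1}\big[\tau-{\rm Proj}\{\tau\mid(T-\pi)H\}+{\rm Proj}\{(T-\pi)\psi\mid(T-\pi)f\}\big],$$

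where Proj denotes linear projection.

Here $\tau=\pi\psi-(T-\pi)r\psi$, and $\psi$ is linear in $f$. The influence function thus equals $q^{-1}\{T\psi-(T-\pi)\Delta\}$, where $\Delta$ is the residual of $r\psi$ on $H$ with weight $\pi(1-\pi)$. Since $\Delta$ is orthogonal to $\psi$ with this weight, the variance is

$$V_{\rm NP}+E\{\pi(1-\pi)\Delta^2\}/q^2 .$$

The functions $1,u,2^u,u2^u$ are linearly independent on four consecutive integers, so $\Delta\ne0$. $\Box$

### I.3 Proof of Proposition 2 and Corollary 1

**Part (i).** Let $\hat m$ denote the expression in braces in (3). We first show that

$$\hat m=\tilde E(\varphi)+G(\hat\theta-\theta_0)+o_p(n^{-1/2}). \tag{S6}$$

Suppose that the PS model is correct. Then $\hat d=O_p(n^{-1/2})$, so (S4) gives $\hat\beta^{\rm T}\hat d=\beta^{\rm T}\hat d+o_p(n^{-1/2})$. Hence $\hat m=\tilde E(\chi_{\hat\eta})+o_p(n^{-1/2})$, where

$$\chi_\eta=T(\Phi_1-g_\eta)-(1-T)r_\eta(\Phi_0-g_\eta),\qquad g_\eta=\psi_\eta+\beta^{\rm T}h_\eta .$$

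At $\eta^*$, every derivative of $g_\eta$ is multiplied by $T-(1-T)r$, which has mean zero given $U$. The expected derivatives of $\chi_\eta$ are therefore $G$ in $\theta$, zero in $\alpha$, and $-E(Tef^{\rm T})$ in $\gamma$. The last is $O(\epsilon^{1/2})$ by (S5).

Suppose instead that the OR model is correct. Then $\hat B=O_p(n^{-1/2})$, so $\hat B^{\rm T}\hat\lambda=\hat B^{\rm T}\lambda+o_p(n^{-1/2})$. Hence $\hat m=\tilde E(\chi_{\hat\eta})+o_p(n^{-1/2})$, where now

$$\chi_\eta=T(\Phi_1-\psi_\eta)-(1-T)w_\eta(\Phi_0-\psi_\eta),\qquad w_\eta=r_\eta+\lambda^{\rm T}h_\eta/v_\eta .$$

At $\eta^*$, every derivative of $w_\eta$ is multiplied by $(1-T)(\Phi_0-\psi)$, which has mean zero given $U$. Also $\partial\psi_\eta/\partial\theta^{\rm T}=E(\partial\Phi_0/\partial\theta^{\rm T}\mid U)$ at $\eta^*$. The expected derivatives are therefore $G$ in $\theta$, zero in $\gamma$, and $-E\{(1-T)(r-w)\,\partial\psi_\eta/\partial\alpha^{\rm T}\}$ in $\alpha$. The last is $O(\epsilon^{1/2})$ by (S1) and (S2), because $b$ contains the entries of $\partial\psi_\eta/\partial\alpha$.

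In both cases $\chi_{\eta^*}=\varphi$, and Lemma S1 applied to $\epsilon^{1/2}\chi_\eta$ gives (S6). The same calculation with $\beta=0$ and $\lambda=0$ shows that $E(\partial m_{\eta^*}/\partial\theta^{\rm T})=G$. Thus $\hat G=G+O_p(n^{-1/2})$, and substitution in (3) proves the expansion.

For the variance estimate, put $\zeta_n=n^{-1/2}\epsilon^{-3/2}$. If the PS model is correct, then $\hat\lambda=O_p(n^{-1/2}\epsilon^{-1})$. Uniformly in $U$, we then have

$$\hat w-r=O_p(n^{-1/2}\epsilon^{-1}),\qquad \hat g-g=O_p(\zeta_n),\qquad g=O(\epsilon^{-1/2}).$$

If the OR model is correct, the same bounds hold with the roles of $g$ and $w$ exchanged. In either case $|\hat\varphi-\varphi|\le(1+F)O_p(\zeta_n)$, so $\tilde E|\hat\varphi-\varphi|^2=o_p(1)$.

By (S3) and $n\epsilon^2\to\infty$, we also have $\tilde E(\varphi\varphi^{\rm T})=E(\varphi\varphi^{\rm T})+o_p(1)$, and Lyapunov's condition holds along every sequence of distributions with $a^{\rm T}Va\ge1/C$. This proves the statements about $\hat V$. If both models are correct, then $w=r$ and $g=\psi$, so $V=V_{\rm NP}$.

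For the remaining parts, multiply $\Phi_0,\Phi_1,\psi,\psi^*,g,e$ by $c^{\rm T}$ and replace $\beta$ by $\beta c$. We may then treat these functions as scalars, and write $V,V_0,V_1$ for $a^{\rm T}Va,\ a^{\rm T}V_0a,\ a^{\rm T}V_1a$.

**Part (ii).** Write $\langle\phi_1,\phi_2\rangle=E(T\phi_1\phi_2)$, with norm $\|\cdot\|$, and put $y=\Phi_1-g$. By (1),

$$V=V_0+\|y\|^2+E(Tre^2),\qquad V_1=\|y-e\|^2. \tag{S7}$$

First, we bound $\langle g,e\rangle$ from below. Summing (S5) against the $\beta_j$ gives

$$\langle\beta^{\rm T}h,e\rangle=\epsilon\Big(\sum_{j=0}^J|\beta_j|^2-\sum_{j=0}^{J-1}\beta_j^{\rm T}\beta_{j+1}\Big)-E\{(1-T)v^{-1}t^{J+1}e\,\beta_J^{\rm T}b\}.$$

The first term is nonnegative by the Cauchy–Schwarz inequality. By (S2), the second is $O\{\epsilon^{-1/2}(1-1/C)^J\}$, which is $O(\epsilon^{1/2})$ because $J\ge(\log n)^2$. Since $\psi^*$ is a linear combination of $b$ with bounded coefficients, (S5) also gives $\langle\psi^*,e\rangle=O(\epsilon^{1/2})$. Therefore

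$$\langle g,e\rangle\ge-O(\epsilon^{1/2}). \tag{S8}$$

Second, we bound $\langle y,e\rangle$ from above. Let $\psi_1=E(\Phi_1\mid U,T=1)$, and put

$$u_0=\|\Phi_1-\psi_1\|,\qquad u_1=\|\psi_1-g\|,\qquad u_2=\|\psi_1-\delta^{\rm T}b\|,\qquad u=\min(u_1,u_2).$$

On one hand, $\langle y,e\rangle=\langle\psi_1-g,e\rangle\le u_1\|e\|$. On the other hand, (S5) and (S8) give

$$\langle y,e\rangle=\langle\psi_1-\delta^{\rm T}b,e\rangle+\langle\delta^{\rm T}b,e\rangle-\langle g,e\rangle\le u_2\|e\|+O(\epsilon^{1/2}).$$

Condition (B2) states that $(1-\rho^2)u_2^2\le\rho^2u_0^2$. The same inequality then holds for $u$, so

$$u^2\le\rho^2(u_0^2+u^2)\le\rho^2(u_0^2+u_1^2)=\rho^2\|y\|^2 .$$

Thus $\langle y,e\rangle\le\rho\|y\|\|e\|+O(\epsilon^{1/2})$. By (4),

$$V_1\ge\|y\|^2-2\rho\|y\|\|e\|+\|e\|^2-O(\epsilon^{1/2})\ge\frac{\|y\|^2+R\|e\|^2}{\Lambda(R,\rho)}-O(\epsilon^{1/2}).$$

Together with (S7) and (B1), this proves part (ii). For $\rho=0$, the first inequality in this display and (S7) give the first bound in (5).

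**Part (iii).** Now $V=V_1+E\{(1-T)\sigma^2w^2\}$. Since $b$ contains 1, we can write $vr^*=1-t=\ell^{\rm T}h$ with $|\ell|^2=2$. Hence $vw=(\ell+\lambda)^{\rm T}h$, and (S1) gives

$$E\{(1-T)vw(w-r)\}=-\epsilon\lambda^{\rm T}(\ell+\lambda)\le\epsilon|\ell|^2/4=\epsilon/2. \tag{S9}$$

For $z\in[1,\kappa]$ and all real $w,r$, we have

$$zw^2\le K(\kappa)zr^2+(1+\kappa)w(w-r). \tag{S10}$$

Indeed, the difference of the two sides is $K(\kappa)zr^2-(1+\kappa)rw+(1+\kappa-z)w^2$. Its discriminant is nonpositive because $z(1+\kappa-z)\ge\kappa$.

If $\sigma_0=0$, then $\sigma^2=0$ and the claim is immediate. Otherwise, take $z=\sigma^2/(\sigma_0^2v)$ in (S10), multiply by $(1-T)\sigma_0^2v$, and take expectations. By (S9),

$$E\{(1-T)\sigma^2w^2\}\le K(\kappa)V_0+(1+\kappa)\sigma_0^2\epsilon/2 .$$

Since $\sigma_0^2\le\sigma^2/v=O(1)$, this proves part (iii).

The identity $w^2=r^2-(w-r)^2+2w(w-r)$ and (S9) also give

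$$E\{(1-T)vw^2\}\le E\{(1-T)vr^2\}-E\{(1-T)v(w-r)^2\}+\epsilon .$$

This yields (6) and the second bound in (5). Corollary 1 follows from $\Lambda(1,0)=K(1)=1$. $\Box$

### I.4 Proof of Proposition 3

**Upper bounds.** We verify (C1)–(C3). On the stated classes, $\pi$ is bounded away from 0 and 1, and the second moment matrices of $f$ in both populations are uniformly nonsingular.

The population logistic log-likelihood is at most $-c_1E|\gamma^{\rm T}f|\le-c_2|\gamma|$ for uniform constants $c_1,c_2>0$, and it equals $-\log2$ at zero. Hence $\gamma^*$ is bounded, and the Hessian is uniformly negative definite near $\gamma^*$. Concavity and Chebyshev's inequality give $\hat\gamma-\gamma^*=O_p(n^{-1/2})$ uniformly.

The least squares coefficients of $X$ and of $Y$ on $f$ are bounded, and $\hat\alpha-\alpha^*=O_p(n^{-1/2})$. Also $m_\eta$ is linear in $\theta$ with slope $-T$, and $E(m_{\eta^*})=0$. Lemma S1, applied in $(\gamma,\alpha)$, then gives the same rate for $\hat\theta_{\rm NP}$. Conditions (C2) and (C3) follow from boundedness.

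Proposition 2 now applies. Because $V_{\rm NP}\ge c_0$, $\Lambda\ge1$ and $K\ge1$, it gives

$$\mathcal R(\tilde\theta_{\rm rid},\mathcal P_{\rm PS})\le\Lambda(R,\rho),\qquad\mathcal R(\tilde\theta_{\rm rid},\mathcal P_{\rm OR})\le K(\kappa).$$

If $Y\equiv0$, then (B2) holds with $\rho=0$.

**A reduction for the lower bounds.** We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) in the following form. Let $\{\bar P_s:|s|\le s_0\}$ be differentiable in quadratic mean at 0, with Fisher information $\mathcal I>0$. Then, for any estimator sequence and any constants $\nu$, $A>0$ and $\bar V>0$,

$$\liminf_n\sup_{|s|\le s_0}E_{\bar P_s}\min\{A,\ n(\check\theta-\nu s)^2/\bar V\}\ge E\min\{A,\ \nu^2N^2/(\mathcal I\bar V)\}, \tag{S11}$$

where $N$ is standard normal.

**Lemma S2.** *Let $\bar P_s$ be as above. For each $M$, suppose that the range of $U$ is split into $M$ cells. Let $P_{s,\omega}$ be distributions indexed by a random vector $\omega=(\omega_1,\ldots,\omega_M)$ with independent components, whose law may depend on $s$. Assume the following for each $|s|\le s_0$.*

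*(a) Each cell has probability $1/M$ under every $P_{s,\omega}$. The law of $O$ given cell $j$ depends on $\omega$ only through $\omega_j$. The average of $P_{s,\omega}$ over $\omega$ is $\bar P_s$.*

*(b) As $M\to\infty$, $\theta_0(P_{s,\omega})\to\nu s$ in probability. With probability tending to one, $P_{s,\omega}\in\mathcal P$ and $V_{\rm NP}(P_{s,\omega})\le\bar V$.*

*Then every estimator has $\mathcal R(\check\theta,\mathcal P)\ge\nu^2/(\mathcal I\bar V)$.*

*Proof.* Compare the average of $P_{s,\omega}^n$ over $\omega$ with $\bar P_s^n$. The cell labels have the same distribution under both. Given distinct labels, the two laws agree, by independence of the $\omega_j$. Their total variation distance is therefore at most $n^2/(2M)$.

The truncated loss is bounded and Lipschitz in the parameter. Letting $M\to\infty$ with $n$, $s$ and $A$ fixed, we obtain from (b) that

$$\sup_{P\in\mathcal P}E_P\min\{A,\ n(\check\theta-\theta_0)^2/V_{\rm NP}\}\ge E_{\bar P_s}\min\{A,\ n(\check\theta-\nu s)^2/\bar V\}.$$

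Apply (S11) and let $A\to\infty$. $\Box$

In both constructions below, the density of $\bar P_s$ with respect to $\bar P_0$ takes finitely many values, each a polynomial in $s$. Differentiability in quadratic mean is then immediate.

**Lower bound under the PS model.** Fix a law of $(T,U)$ with $U$ atomless, and split the range of $U$ into $M$ cells of equal probability. Fix a set $D$ with $p_j=P(U\in D,T=j)>0$ for $j=0,1$, and put $\bar r=p_1/p_0$. Fix $x,y\ge0$ with $x^2+y^2=1$, and $\rho'\in[0,1)$.

Let the $\omega_j$ be independent signs with mean $-s\bar rx$. Off $D$, set $X=Y=0$. On the part of $D$ in cell $j$, set $X=x\omega_j$, and let $Y$ be $y$ times a sign with mean

$$\rho'(\omega_j+s\bar rx)+sy .$$

These are valid distributions for small $s$.

Under the average law $\bar P_s$, on $D$, the auxiliary $X$ is $x$ times a sign with mean $-s\bar rx$. The primary $Y$ is $y$ times a sign with mean $sy$. Hence

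$$\mathcal I=p_0\bar r^2x^2+p_1y^2=p_1(y^2+\bar rx^2).$$

Each cell has probability at most $1/(qM)$ given $T=1$. By the law of large numbers, as $M\to\infty$,

$$\theta_0\to\nu s\quad\text{with}\quad\nu=\frac{p_1}q(y^2+\bar rx^2),\qquad V_{\rm NP}\to\frac{p_1}{q^2}(y^2-2\rho'xy+x^2)+O(s^2).$$

Here we used $V_{\rm NP}=\operatorname{var}(Y-X\mid T=1)/q$, which holds because $X$ is a function of $U$. Apply Lemma S2 with $s_0$ arbitrarily small. For any class that contains these distributions with probability tending to one, we obtain

$$\mathcal R(\check\theta,\mathcal P)\ge\frac{y^2+\bar rx^2}{y^2-2\rho'xy+x^2}. \tag{S12}$$

For part (i), take $U\sim Q$ and $r\equiv R$, and let $D$ be the whole space. The PS model is then correct. Take $\rho'<\rho$, or $\rho'=0$ if $\rho=0$. The limit of $V_{\rm NP}$ is at least $1-\rho+O(s^2)$, which exceeds $c_0$ for small $s$.

It remains to check (B2). If $y=0$ or $\rho'=0$, then $E(Y\mid U,T=1)$ is constant and (B2) holds. Otherwise, in the primary population,

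$$\operatorname{var}\{E(Y\mid U)\}/\operatorname{var}(Y)\to\rho'^2+O(s^2),$$

which is less than $\rho^2$ for small $s$. Regressing $Y$ on $f$ subtracts the same amount from the numerator and the denominator, so the inequality in (B2) holds. Maximizing (S12) over $(x,y)$ and letting $\rho'$ increase to $\rho$ gives the lower bound $\Lambda(R,\rho)$. The choice $y=0$ gives the lower bound $R$ with $Y\equiv0$.

For part (ii), take the given law of $(T,U)$, with $D=\{r>R'\}$ and $y=0$. Then (S12) gives $\mathcal R\ge\bar r>R'$ whenever $c_0<p_1/q^2$.

If the target is instead $E(X)$, the same construction has $\nu^2/\mathcal I=(p_0+p_1)^2/p_0$, and its nonparametric bound is $\operatorname{var}(X)\le p_0+p_1$. This gives the ratio $1+\bar r$ used in Section 3.

**Lower bound under the OR model.** Split the range of $U$ into $M$ cells of equal $Q$-probability, and split each cell into two halves of equal $Q$-probability. In cell $j$, a fair coin $\omega_j$ decides which half receives which of the two pairs

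$$\{r,\ \operatorname{var}(X\mid U)\}=\Big(R,\ \frac1{2\kappa}\Big)\quad\text{and}\quad\Big(\frac R\kappa,\ \frac12\Big).$$

Put $\bar r=R(1+1/\kappa)/2$ and $q=\bar r/(1+\bar r)$. Define

$$P(T=0,du)=(1-q)Q(du),\qquad P(T=1,du)=(1-q)r(u)Q(du).$$

Every cell then has probability $1/M$.

Set $Y\equiv0$. On a half with assigned variance $z$, let $X=\pm1$ with probabilities $(z+s^2\pm s)/2$, and let $X=0$ otherwise. Then $E(X\mid U)=s$ and $\operatorname{var}(X\mid U)=z$. Thus the OR model is correct, (B3) holds, and $\theta_0=-s$. Also $V_1=0$, and

$$V_{\rm NP}=\frac{1-q}{q^2}\cdot\frac12\Big(\frac{R^2}{2\kappa}+\frac{R^2}{2\kappa^2}\Big)=\frac1{(1-q)(1+\kappa)} .$$

All of these distributions belong to $\mathcal P_{\rm OR}$.

Under the average law, $T$ is independent of $U$. The auxiliary $X$ has the same three-point distribution, with variance $\bar z=(1+\kappa)/(4\kappa)$. The score at $s=0$ is $(1-T)X/\bar z$, so $\mathcal I=(1-q)/\bar z$. Lemma S2 gives

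$$\mathcal R(\check\theta,\mathcal P_{\rm OR})\ge\bar z(1+\kappa)=K(\kappa).$$

Finally, this construction with $\kappa=1$ has $r\equiv R$ and $Y\equiv0$, so it lies in $\mathcal P_{\rm PS}$ and gives the lower bound 1 there. Combined with the bound $R$ above, this proves that the minimax value over $\mathcal P_{\rm PS}$ with $Y\equiv0$ is $\max(1,R)$. $\Box$
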